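# Low-degree polynomials can miss efficient tests for well-conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded multi-sample low degree likelihood ratio (LDLR) is commonly read as evidence that a distinguishing problem for Gaussian Graphical Models (GGMs) is hard. We construct well-conditioned GGMs for which this reading is wrong by an unbounded factor in the number of samples.

Take any sparse $p\times p$ null precision matrix with unit diagonal and condition number at most a constant $\gamma$. Let $\kappa\le p^{-\Omega(1)}$, and let $\log p\le k\le p^{\delta}$ for a small constant $\delta$. We give an explicit distribution of matchings, planted with edge strength $\kappa$, against which tests of samplewise degree $k$ have vanishing advantage up to $(2-\varepsilon)\log p/(\gamma^2\kappa^2)$ samples. Yet a polynomial time algorithm detects and recovers the matching from $O(\log k/\kappa^2)$ samples. For polylogarithmic $k$, the two sample sizes differ by a factor of order $\log p/\log\log p$.

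This distribution is not invariant under relabelling the vertices. For the identity null we also give an invariant distribution, with the same factor and a quasi-polynomial time test. Both constructions carry over to the additive Gaussian noise model.

## Contents

1. Introduction
2. Techniques
3. Related Work
4. Proofs of results
5. Beyond weak edges and fixed nulls
6. Conclusion

## 1 Introduction

Many statistical problems seem to require more data when the running time is limited. We can rarely prove this, so such *information-computation gaps* are usually predicted by a calculation. The most popular calculation checks whether polynomials of low degree can tell the hypotheses apart.

Russo [Rus21] applies this method to Gaussian Graphical Models, starting from the following problem.

**Problem 1.1** (Planted edge). We are given $m$ samples from a centered Gaussian on $\mathbb R^p$.

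- Under the null hypothesis, its precision matrix is a known matrix $\Theta$.
- Under the alternative, one edge of strength $\kappa$ is added to $\Theta$ at a uniformly random position.

For a null of condition number $\gamma$, Theorem 4.10 of [Rus21] bounds the LDLR at every degree when $m\le c\log p/(\gamma^2\kappa^2)$. That work also proposes a general procedure for GGMs: set $m=\log p/\kappa^2$, and declare the problem computationally hard if the LDLR stays bounded to a degree much larger than $\log p$.

A bound at every degree proves that no test succeeds with high probability. We ask whether the conclusion survives, for efficient tests, when the bound holds only up to a large degree. It does not, even for matchings planted in the identity matrix.

### 1.1 Model

The null precision matrix $\Theta$ always has unit diagonal and satisfies $\lambda_{\min}(\Theta)\ge1/\gamma$. Given the unit diagonal, this holds whenever the condition number is at most $\gamma$. We write $\Sigma=\Theta^{-1}$, and $d$ for the largest number of nonzero off-diagonal entries in a row of $\Theta$.

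**Definition 1.2** (Planted GGM). Let $H$ be a graph on $[p]$ with adjacency matrix $A_H$, whose edges are non-edges of $\Theta$. Put
$$\Theta_H=\Theta-\kappa A_H,\qquad D_H=\mathcal N(0,\Theta_H^{-1}).$$
The null distribution $D_\emptyset$ corresponds to the empty graph.

We identify a graph with its edge set. Every planted edge has normalized strength exactly $\kappa$.

Limits are taken as $p\to\infty$. The numbers $\gamma$ and $\varepsilon$ are fixed, and all other parameters may depend on $p$. Logarithms are natural. Running times count arithmetic operations and comparisons.

### 1.2 Overview of techniques

**Hiding the signal.** We split the vertices into $L$ blocks and plant one edge in each. If the $L$ positions are independent, detection is impossible below order $\log p/\kappa^2$ samples, as in Problem 1.1. We instead let the positions be the symbols of a random codeword, any $k$ of which are independent. The same bound then holds for the LDLR of degree $k$.

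**Finding the signal.** With far fewer samples, no single block reveals its edge. Thresholding does shrink each block to a list of candidates, which is much longer than $L$. Folded Reed–Solomon codes can be recovered efficiently from lists of this size.

### 1.3 Problem and goals

**Problem 1.3** (GGM distinguishing problem). Given $\Theta$, $\kappa$ and a prior $\mathcal S$ on graphs, distinguish between

- $x_1,\dots,x_m\sim D_\emptyset$, independently;
- $H\sim\mathcal S$, and then $x_1,\dots,x_m\sim D_H$, independently.

A test *succeeds* if both of its error probabilities are $o(1)$.

Let $\mathrm{LD}(m,k)$ be the norm of the centered LDLR of samplewise degree $k$, defined in subsection 2.1.

**Question 1.4.** Suppose all precision matrices in Problem 1.3 are well-conditioned, and $\mathrm{LD}(m,k)=o(1)$ for some $k\gg\log p$. Must efficient tests use $\Omega(m)$ samples?

### 1.4 Organization and summary of results

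Section 2 collects the facts we need about the LDLR and about codes. Section 3 reviews earlier work. Section 4 proves the two main theorems, in which $R\ge2$ is the factor by which the low degree prediction fails. Both assume
$$k\ge\log p,\qquad k^{CR}\le\min\{p,1/\kappa\},\tag{1.1}$$
where $C$ is a suitable constant.

**Theorem 1.5** (Theorem 4.4, *informal*). *Assume (1.1). For every sparse well-conditioned null, there is a prior on matchings with $\mathrm{LD}(m,k)=o(1)$ up to $m=(2-\varepsilon)\log p/(\gamma^2\kappa^2)$. A polynomial time algorithm detects and recovers the matching from $\log p/(R\kappa^2)$ samples.*

This answers Question 1.4 negatively. Three regimes are worth recording.

| Edge strength $\kappa$ | Degree $k$ | Factor $R$ |
|---|---|---|
| at most $p^{-\Omega(1)}$ | any fixed power of $\log p$ | order $\log p/\log\log p$ |
| at most $p^{-\Omega(1)}$ | $p^{\Omega(1/R)}$ | any constant |
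| at most $(\log p)^{-2CR}$ | $\lfloor\log^2p\rfloor$ | any constant |

For the identity null, the constant $2$ cannot be improved by any prior (Proposition 4.5). So our example looks as hard to the LDLR as a planted GGM can.

The low degree conjecture is usually restricted to symmetric priors. The second theorem meets this restriction, at a cost in running time.

**Theorem 1.6** (Theorem 4.6, *informal*). *Assume (1.1) and let $\Theta=\mathrm{Id}_p$. There is a permutation-invariant prior on attractive, diagonally dominant GGMs, and a sample size $m_0$, such that $\mathrm{LD}(m_0,k)=o(1)$. A test succeeds with $m=m_0/R$ samples in time $m\,p^{O(R^3\log p)}$.*

In the second regime of the table, the low degree heuristic predicts that time $\exp(p^{\Omega(1)})$ is necessary. Our test takes time $m\,p^{O(\log p)}$.

Section 5 gives three extensions: constant $\kappa$ for polynomials of bounded total degree, random nulls, and the additive Gaussian noise model. It also states what we do not prove.

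## 2 Techniques

### 2.1 Low Degree Likelihood Ratio

Write $\bar D_H=D_H/D_\emptyset$. Inner products and norms are taken under the null. A function of $x_1,\dots,x_m$ has *samplewise degree* at most $k$ if it is a sum of square-integrable functions that each depend on at most $k$ samples. The dependence on those samples is unrestricted. This is degree $(\infty,k)$ in [BBH+20, Rus21], and it includes all polynomials of total degree at most $k$.

Using the superscript $\le\infty,k$ for the orthogonal projection onto these functions, set
$$\mathrm{LD}(m,k)=\Big\|\big(\mathbb E_{H\sim\mathcal S}\bar D_H^{\otimes m}\big)^{\le\infty,k}-1\Big\|.$$
This is the largest difference in mean between the two hypotheses, over such functions of null variance one. For $k\ge m$, its square is the $\chi^2$-divergence.

**Fact 2.1** ([BBH+20, Claim 3.3]; [Rus21, Fact 4.4]). *For independent $H,H'\sim\mathcal S$,*
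$$\mathrm{LD}(m,k)^2=\sum_{j=1}^k\binom mj\,\mathbb E\big(\langle\bar D_H,\bar D_{H'}\rangle-1\big)^j.$$

Let $\exp_k(z)=\sum_{j=0}^kz^j/j!$.

**Lemma 2.2.** *Let $Z_1,\dots,Z_L$ be bounded, nonnegative and $k$-wise independent, and let $\beta\ge0$. Then*
$$\mathbb E\exp_k\Big(\beta\sum_\ell Z_\ell\Big)\le\prod_\ell\mathbb E\,e^{\beta Z_\ell}.$$

*Proof.* Each monomial on the left involves at most $k$ variables. The left side is therefore unchanged if we make the $Z_\ell$ fully independent. Now use $\exp_k(z)\le e^z$ for $z\ge0$. □

### 2.2 List recovery

Fix integers satisfying
$$k\ge32,\qquad 1\le s\le k,\qquad q\ge k^{48},\qquad q\text{ a power of two}.\tag{2.1}$$
Let $\zeta$ generate $\mathbb F_q^\times$. Put $L=\lfloor(q-1)/s\rfloor$ and $\alpha_\ell=\zeta^{s(\ell-1)}$ for $\ell\in[L]$. Note that
$$q\ge L\ge q/(2s)\ge k^{46}.$$

**Definition 2.3** (Folded Reed–Solomon code [GR08]). A *message* is a polynomial $f\in\mathbb F_q[X]$ of degree less than $ks$. Its $\ell$-th *symbol* is
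$$c_\ell(f)=\big(f(\alpha_\ell),f(\zeta\alpha_\ell),\dots,f(\zeta^{s-1}\alpha_\ell)\big)\in\mathbb F_q^s.$$

Any $k$ symbols are the values of $f$ at $ks$ distinct points. Hence the symbols of a uniform message are uniform and $k$-wise independent. For the same reason, distinct messages share fewer than $k$ symbols.

The next lemma is the decoder of Parvaresh–Vardy [PV05] and Guruswami–Rudra [GR08], in the long-list regime of Guruswami–Umans–Vadhan [GUV09]. We include the proof to fix the parameters.

**Lemma 2.4.** *Let $\mathcal F\subseteq[L]\times\mathbb F_q^s$ have size at most $k^{-5s}Lq^s$. In deterministic time $q^{O(s)}$, one can compute at most $q^s$ messages that include every $f$ with $(\ell,c_\ell(f))\in\mathcal F$ for at least $L/2$ values of $\ell$.*

*Proof.* Let $h=\lfloor L/(4ks^2)\rfloor$. Consider polynomials $Q(X,Y_1,\dots,Y_s)$ of degree at most $L/4$ in $X$ and at most $h$ in each $Y_i$. Their number of coefficients exceeds
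$$\frac L4\Big(\frac L{4ks^2}\Big)^s\ge\frac L4\Big(\frac q{8k^4}\Big)^s\ge k^{-5s}Lq^s.$$
Gaussian elimination therefore finds a nonzero $Q$ with $Q(\alpha_\ell,y)=0$ for all $(\ell,y)\in\mathcal F$.

For $f$ as in the statement, the polynomial $Q(X,f(X),f(\zeta X),\dots,f(\zeta^{s-1}X))$ has degree at most $L/4+sh(ks-1)<L/2$. It has at least $L/2$ roots, so it is zero.

The polynomial $X^{q-1}-\zeta$ is irreducible. Indeed, a root $\theta$ satisfies $\theta^{q^i}=\zeta^i\theta$ and so has $q-1$ conjugates. In the field $\mathbb K=\mathbb F_q[X]/(X^{q-1}-\zeta)$ we have $f(X)^{q^i}=f(\zeta^iX)$. Thus the residue of $f$ is a root of
$$P(Y)=Q(X,Y,Y^q,\dots,Y^{q^{s-1}})\in\mathbb K[Y].$$

Since $h<q$ and $\deg_XQ<q-1$, the polynomial $P$ is nonzero and has degree less than $q^s$. In characteristic two, Berlekamp's algorithm [Ber70] finds its roots in deterministic time polynomial in $\deg P$ and $\log|\mathbb K|$. A message is determined by its residue because $ks\le q-1$. □

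By convention, the decoder returns nothing when $\mathcal F$ is too large.

**Corollary 2.5.** *Fix a message $f$ and a set $\mathcal B\subseteq[L]\times\mathbb F_q^s$ with $|\mathcal B|\le Lq^{7s/8}$. Let $\mathcal F$ be a random set such that*

- *each pair $(\ell,c_\ell(f))$ is missing from $\mathcal F$ with probability at most $2k^{-6s}$;*
- *each pair outside $\mathcal B$ belongs to $\mathcal F$ with probability at most $2k^{-6s}$.*

*Then the decoder's output contains $f$ with probability at least $1-4/k$.*

*Proof.* Since $q^{1/8}\ge k^6$, we have $\mathbb E|\mathcal F|\le3k^{-6s}Lq^s$. By Markov's inequality, $\mathcal F$ is too large with probability at most $3/k$. Likewise, it misses more than half of the pairs of $f$ with probability at most $4k^{-6s}\le1/k$. □

## 3 Related Work

### 3.1 GGM: thresholds and low degree evidence

The lower bound $\Omega(\log p/\kappa^2)$ for recovering the graph is due to Wang, Wainwright and Ramchandran [WWR10]. Algorithms that need no condition number bound appear in [MVL20] and, for attractive and walk-summable models, in [KKMM20].

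Brennan, Bresler, Hopkins, Li and Schramm [BBH+20] introduced samplewise degree and applied it to a random regular graph planted in the identity. Russo [Rus21] treats a single edge planted in a general null. Kelner, Koehler, Meka and Rohatgi [KKMR24] derive a gap of $d$ versus $d^2$ for learning GGMs from a low degree conjecture about one specific prior.

Our examples contradict none of these theorems. They show that the step from a bounded LDLR to hardness cannot be justified by Gaussianity, sparsity and conditioning alone.

### 3.2 Counterexamples to the low degree conjecture

Holmgren and Wein [HW20] first used codes with independent symbols against Hopkins's conjecture [Hop18]. Their Boolean example is not symmetric. Buhai, Hsieh, Jain and Kothari [BHJK25] gave a symmetric example with a quasi-polynomial time test. They record evaluation points and values on the edges to a few special vertices, which the test guesses. We borrow this device in subsection 4.3. Mao [Mao26] then gave a symmetric example with a polynomial time test, which survives a small constant amount of noise.

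These three examples match the low moments of the null exactly. That is impossible in Problem 1.3. If the alternative has random covariance $\Sigma'$, then
$$\mathbb E\,(x_{1,i}x_{1,j}-\Sigma_{ij})(x_{2,i}x_{2,j}-\Sigma_{ij})=\mathbb E\,(\Sigma'_{ij}-\Sigma_{ij})^2,$$
so matching four moments forces $\Sigma'=\Sigma$. Similarly, a nonzero signal added to Gaussian noise always increases the second moment. The Gaussian versions in [BHJK25, Mao26] have a Gaussian null, but their alternatives are of neither form.

Other known failures also lie outside these models. They include lattice algorithms for nearly noiseless problems [ZSWB22, DK22], robust subspace recovery with a non-product null [JV26], and matrix distributions with exactly the GOE spectral law [CL26]. Cases where a small LDLR provably rules out tests are studied in [HKK+26].

To our knowledge, ours are the first counterexamples for i.i.d. samples from well-conditioned centered Gaussians, and the first in the additive Gaussian noise model. Subsection 2.2 is standard, and so is the combination of an outer code with orthogonal signals [For66]. The new step is to place the limited independence in the *positions* of a sparse signal, so that an efficiently decodable problem inherits the LDLR bound of an impossible one.

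## 4 Proofs of results

### 4.1 LDLR and edge scores for GGMs

We first isolate a set of vertices on which the null is nearly diagonal. Call $V\subseteq[p]$ *$\tau$-separated* if $\Theta_{ij}=0$ and $|\Sigma_{ij}|\le\gamma\tau$ for all distinct $i,j\in V$.

**Lemma 4.1.** *For $\tau>0$, a $\tau$-separated set of size at least $p/(d+\tau^{-2}+1)$ can be found in polynomial time.*

*Proof.* Each row of $\Sigma$ has Euclidean norm at most $\gamma$. Hence each vertex conflicts with at most $d+\tau^{-2}$ others, and we may choose vertices greedily. □

Suppose now that $V$ is $\tau$-separated, and that all planted graphs lie in $V$ and have at most $M\ge1$ edges, where
$$\gamma\kappa M\le1/32.\tag{4.1}$$
Then $\kappa\|A_H\|\le\kappa\sqrt{2M}\le1/(2\gamma)$. So $\Theta_H$ is positive definite and $\|\Theta_H^{-1}\|\le2\gamma$.

**Lemma 4.2** (LDLR from overlaps). *Under these assumptions, let $\beta=\gamma^2\kappa^2m$ and $\xi=2\tau M^2+C_0\gamma\kappa M^{3/2}$, where $C_0$ is a suitable absolute constant. Then*
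$$1+\mathrm{LD}(m,k)^2\le e^{\beta\xi}\;\mathbb E\exp_k\big(\beta|H\cap H'|\big).$$

*Proof.* Let $U=\kappa\Sigma^{1/2}A_H\Sigma^{1/2}$, and define $U'$ from $H'$ in the same way. Whenever $\|U\|,\|U'\|\le1/4$, Gaussian integration gives
$$\langle\bar D_H,\bar D_{H'}\rangle=\sqrt{\frac{\det(\mathrm{Id}-U)\det(\mathrm{Id}-U')}{\det(\mathrm{Id}-U-U')}}=\exp\Big(\sum_{j\ge2}\frac{\operatorname{tr}\big[(U+U')^j-U^j-U'^j\big]}{2j}\Big).\tag{4.2}$$
Here both Frobenius norms are at most $\rho=\gamma\kappa\sqrt{2M}\le1/4$. A symmetric matrix $K$ satisfies $|\operatorname{tr}K^j|\le\|K\|_F^j$ for $j\ge2$. Therefore
$$\langle\bar D_H,\bar D_{H'}\rangle-1=\tfrac12\operatorname{tr}(UU')+O(\rho^3).$$

The main term is
$$\tfrac12\operatorname{tr}(UU')=\kappa^2\sum_{\{i,j\}\in H}\ \sum_{\{i',j'\}\in H'}\big(\Sigma_{ii'}\Sigma_{jj'}+\Sigma_{ij'}\Sigma_{ji'}\big).$$
Each common edge contributes one product of two diagonal entries, which is at most $\gamma^2$. There are at most $2M^2$ other products. Each has an off-diagonal factor, so it is at most $\gamma^2\tau$ in absolute value. Hence
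$$\big|\langle\bar D_H,\bar D_{H'}\rangle-1\big|\le\gamma^2\kappa^2\big(|H\cap H'|+\xi\big).$$
Insert this in Fact 2.1. The claim follows from $\binom mj\le m^j/j!$ and from $\exp_k(a+b)\le e^b\exp_k(a)$ for $a,b\ge0$. □

Our algorithms see the data only through the following statistics. Put $w_a=(\Theta x_a)_V$ and $\lambda=m\kappa^2$. The *score* of a graph $F$ on $V$ is
$$T(F)=\frac1{m\kappa}\sum_{a=1}^m\ \sum_{\{i,j\}\in F}w_{a,i}\,w_{a,j}.$$

**Lemma 4.3** (Scores count planted edges). *Let the samples come from $D_H$, where $H$ may be empty. Suppose the covariance $\Gamma$ of $w_a$ satisfies*
$$\|\Gamma\|\le2,\qquad\big|\Gamma_{ij}-\kappa(A_H)_{ij}\big|\le\kappa/8\quad(i\ne j).\tag{4.3}$$
*Then, for an absolute constant $c_0\in(0,1/32]$, every nonempty $F$ with $\kappa\|A_F\|\le1$ satisfies*
$$\mathbb P\Big[\,\big|T(F)-|F\cap H|\big|>|F|/4\,\Big]\le2e^{-c_0\lambda|F|}.\tag{4.4}$$
*Under (4.1), condition (4.3) holds, and (4.4) applies whenever $1\le|F|\le M$.*

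*Proof.* By (4.3), the mean of $T(F)$ is within $|F|/8$ of $|F\cap H|$. We can write $m\kappa T(F)=g^\top Kg$, where $g$ is standard Gaussian and $K$ is block diagonal with $m$ copies of $\frac12\Gamma^{1/2}A_F\Gamma^{1/2}$. Then $\|K\|_F^2\le2m|F|$ and $\|K\|\le1/\kappa$. The Hanson–Wright inequality [RV13] states that
$$\mathbb P\big[|g^\top Kg-\operatorname{tr}K|>u\big]\le2\exp\big(-c\min\{u^2/\|K\|_F^2,\ u/\|K\|\}\big).$$
Taking $u=m\kappa|F|/8$ gives (4.4).

For the last claim, expanding $\Theta=\Theta_H+\kappa A_H$ gives
$$\Theta\Theta_H^{-1}\Theta=\Theta+\kappa A_H+\kappa^2A_H\Theta_H^{-1}A_H.$$
The last term has norm at most $4\gamma\kappa^2M\le\kappa/8$. Since $\Theta_{VV}=\mathrm{Id}$, restricting to $V$ gives (4.3). Finally, $\kappa\|A_F\|\le\kappa\sqrt{2M}\le1$ when $|F|\le M$. □

### 4.2 A polynomial time test for every well-conditioned null

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for every fixed $\gamma\ge1$. Let $R\ge2$, assume (1.1), and let $\Theta$ have unit diagonal, $\lambda_{\min}(\Theta)\ge1/\gamma$ and $d\le p^{\varepsilon/10}$. Then there is an efficiently samplable prior $\mathcal S$ on matchings of non-edges of $\Theta$ with these properties.*

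1. *If $m\le(2-\varepsilon)\log p/(\gamma^2\kappa^2)$, then $\mathrm{LD}(m,k)=o(1)$.*
2. *If $m\ge\log p/(R\kappa^2)$, a deterministic algorithm running in time $m\,p^{O(1)}$ outputs $H$ from $m$ samples of $D_H$ with probability $1-o(1)$. This holds uniformly over $H\in\operatorname{supp}(\mathcal S)\cup\{\emptyset\}$.*

*Proof.* **Parameters.** Let $C_1=12/c_0$ and $C=200C_1/\varepsilon$. Let $q$ be the least power of two that is at least $k^{C_1R}$. Then $q\le k^{2C_1R}$, so (1.1) gives
$$k^{48}\le q\le p^{\varepsilon/100},\qquad\kappa\le q^{-100}.$$
Let $s$ be the largest even integer for which $n=q^{s/2}$ is at most $p^{1-\varepsilon/5}$. Then
$$n\ge p^{1-\varepsilon/4},\qquad 2\le s\le\frac{2\log p}{C_1R\log k}.\tag{4.5}$$
In particular, (2.1) holds for large $p$.

**The prior.** Lemma 4.1 with $\tau=q^{-4}$ gives a separated set $V$ of size at least $p^{1-\varepsilon/10}/3$. For large $p$ this is at least $2Ln$. Choose $L$ disjoint blocks in $V$, each made of two sets of $n$ vertices.

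In block $\ell$, index the $n^2=q^s$ pairs between the two sets as $e(\ell,y)$, with $y\in\mathbb F_q^s$. For a message $f$, define the matching
$$H_f=\{e(\ell,c_\ell(f)):\ell\in[L]\}.$$
Let $\mathcal S$ be the law of $H_f$ for uniform $f$. Condition (4.1) holds with $M=L\le q$.

**Part 1.** Here $\beta\le(2-\varepsilon)\log p\le2q$ and $\xi=O(q^{-2})$, so $\beta\xi=o(1)$.

For independent messages $f,f'$, the overlap $|H_f\cap H_{f'}|$ is the sum of the indicators $Z_\ell=\mathbf 1[c_\ell(f)=c_\ell(f')]$. These are $k$-wise independent and have mean $n^{-2}$. By Lemma 2.2 and (4.5),
$$\mathbb E\exp_k\big(\beta|H_f\cap H_{f'}|\big)\le\big(1+e^\beta n^{-2}\big)^L\le\exp\big(Lp^{-\varepsilon/2}\big)=1+o(1).\tag{4.6}$$
Lemma 4.2 now gives part 1.

**Part 2.** The algorithm is as follows.

> **Algorithm: Flag and decode**
>
> 1. Form $\mathcal F=\{(\ell,y):T(\{e(\ell,y)\})\ge3/4\}$.
> 2. Run the decoder of Lemma 2.4 on $\mathcal F$.
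> 3. If a returned message $g$ has $T(H_g)\ge3L/4$, output $H_g$. Otherwise output $\emptyset$.

Since $q^s\le p^2$, the running time is as claimed. We have $\lambda\ge(\log p)/R$, so (4.5) gives $c_0\lambda\ge6s\log k$.

There are $q^{ks}\le p^{2k}\le e^{2k^2}$ messages, and $L\ge k^{46}$. By (4.4) and a union bound, with probability $1-o(1)$ every message $g$ satisfies
$$\big|T(H_g)-|H_g\cap H|\big|\le L/4.$$
Assume this event. If $H=\emptyset$, no message passes step 3. If $H=H_f$, then $f$ passes, while every $g\ne f$ has $T(H_g)\le k+L/4<3L/4$.

It remains to show that the decoder returns $f$ when $H=H_f$. Apply (4.4) to single edges. Each planted edge is missed, and each other pair is flagged, with probability at most $2e^{-c_0\lambda}\le2k^{-6s}$. Corollary 2.5, with $\mathcal B$ the set of the $L$ planted pairs, completes the proof. □

Let $\mathcal S^*$ be the prior obtained by making the $L$ symbols fully independent and uniform. For $\mathcal S^*$, the proof of part 1 works at every degree. So its $\chi^2$-divergence is $o(1)$, and no test at all succeeds against $\mathcal S^*$ in that range of $m$.

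The constant $2$ in part 1 is optimal for the identity null. The argument follows [Rus21, Theorem 4.11].

**Proposition 4.5.** *Let $\Theta=\mathrm{Id}_p$, $\kappa=o(1)$ and $\varepsilon\in(0,1)$. Take any prior on nonempty graphs with $\kappa\|A_H\|\le1/4$. If $k\ge3\log p$ and $m\ge(2+\varepsilon)\log p/\kappa^2$, then $\mathrm{LD}(m,k)\to\infty$.*

*Proof.* All terms of the series (4.2) are now nonnegative, so $\langle\bar D_H,\bar D_{H'}\rangle-1\ge\kappa^2|H\cap H'|$. The lexicographically first edges of $H$ and $H'$ coincide with probability at least $p^{-2}$. Keep only the term $j=\lfloor(2+\varepsilon)\log p\rfloor$ in Fact 2.1. Since $m\kappa^2\ge j$,
$$\mathrm{LD}(m,k)^2\ge p^{-2}\binom mj\kappa^{2j}\ge p^{-2}(1-\kappa^2)^j\,\frac{j^j}{j!}=p^{\varepsilon-o(1)}.\qquad\square$$

### 4.3 A permutation-invariant alternative

A random relabelling of the vertices destroys the positions that carried the codeword. We therefore record each symbol in the neighbourhood of a vertex instead.

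**Theorem 4.6.** *There is an absolute constant $C$ such that the following holds. Let $\Theta=\mathrm{Id}_p$ and $R\ge2$, and assume (1.1). Then there is an efficiently samplable prior $\mathcal S$ on bipartite graphs, invariant under all permutations of $[p]$, with these properties.*

1. *Every $\Theta_H$ is attractive and diagonally dominant, with condition number $1+o(1)$.*
2. *If $m\le(\log R)/\kappa^2$, then $\mathrm{LD}(m,k)=o(1)$.*
3. *If $m\ge(\log R)/(R\kappa^2)$, a deterministic test succeeds in time $m\,p^{O(R^3\log p)}$.*

*Proof.* **Parameters.** Define the constants
$$C_2=50/c_0,\quad C_3=2+2\log_2(2C_2),\quad C_1=\max\{3C_2,\,12C_3/c_0\},\quad C=200C_1.$$
Assumption (1.1) implies $R\le\log p\le k$. Let $b$ be the least power of two that is at least $C_2R$, and let $B=b^2$. Then $\log B\le C_3\log R$, and $16\le B\le k^3$ for large $p$.

Let $q=B^{t_0}$ be the least power of $B$ that is at least $k^{C_1R}$. As before, $q\le k^{2C_1R}$, so
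$$k^{48}\le q\le p^{1/100},\qquad\kappa\le q^{-100},\qquad t_0\le(\log p)/100.$$
Let $t$ be the largest multiple of $t_0$ that is at most $\frac12b\log p$, and write $t=(s+1)t_0$. Then $t\ge\frac14b\log p$, and
$$6\le s\le\frac{t\log B}{\log q}\le\frac{3C_2}{C_1}\log p\le k.$$
So (2.1) holds. Finally, put $r=tB=O(R^3\log p)$. For large $p$ we have $r\le k^5\le L$.

**The prior.** Identify $\mathbb F_q$ with $[B]^{t_0}$ as a set. The *label* of $(\ell,y)\in[L]\times\mathbb F_q^s$ is $(\alpha_\ell,y)$, read as a word in $[B]^t$.

Designate $r$ vertices as *anchors*, indexed by $[t]\times[B]$. For a non-anchor $v$, let $S(v;\ell,y)$ be the star that joins $v$ to the anchors $(1,z_1),\dots,(t,z_t)$, where $z$ is the label of $(\ell,y)$.

Choose $L$ disjoint blocks of $N=\lfloor p/(2L)\rfloor$ non-anchors. Draw a uniform message $f$ and, independently, a uniform vertex $v_\ell$ from each block. Let $\mathcal S_0$ be the law of
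$$H=\bigcup_{\ell=1}^LS(v_\ell;\ell,c_\ell(f)).\tag{4.7}$$
The prior $\mathcal S$ applies a uniform permutation of $[p]$ to a draw from $\mathcal S_0$.

These graphs have $M=Lt\le q^2$ edges, so $\kappa M=o(1)$. This proves part 1. It also gives (4.1), with $V=[p]$, $\gamma=1$ and $\tau=0$.

**Part 2.** The null is permutation invariant, and the LDLR is linear in the prior. By the triangle inequality, it suffices to treat $\mathcal S_0$. We have $\beta\le\log R\le\log b$ and $\xi=O(\kappa q^3)$, so $\beta\xi=o(1)$.

For two independent draws, let $Z_\ell$ count their common edges that touch block $\ell$. These variables are $k$-wise independent and sum to $|H\cap H'|$.

If $v_\ell\ne v'_\ell$, then $Z_\ell=0$. Otherwise $Z_\ell$ is the number of positions where the two labels agree. The first $t_0$ positions always agree, and the others agree independently with probability $1/B$. Since $e^\beta\le b$,
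$$\mathbb E\,e^{\beta Z_\ell}\le1+\frac{b^{t_0}(1+1/b)^t}N\le1+\frac{\sqrt q\,\sqrt p}N.$$
Using Lemma 2.2 and $N\ge p/(4L)$, we obtain
$$\mathbb E\exp_k\big(\beta|H\cap H'|\big)\le\exp\big(4q^{5/2}p^{-1/2}\big)=1+o(1).\tag{4.8}$$
Lemma 4.2 now gives part 2.

**Part 3.** The test is as follows.

> **Algorithm: Guess, flag and decode**
>
> For every ordered choice of $r$ distinct vertices as anchors:
>
> 1. Let $\mathcal F$ contain $(\ell,y)$ if $T(S(v;\ell,y))\ge3t/4$ for some non-anchor $v$.
> 2. Run the decoder of Lemma 2.4 on $\mathcal F$.
> 3. For each returned $g$, maximize $\sum_\ell T(S(v_\ell;\ell,c_\ell(g)))$ over distinct non-anchors $v_1,\dots,v_L$.
>
> Reject the null if any of these maxima is at least $3Lt/4$.

Step 3 is a maximum weight bipartite matching problem. Since $q^s\le B^t=p^{O(R\log R)}$, the running time is $m\,p^{r+O(R\log R)}$, as claimed.

Since $\lambda\ge(\log R)/R$, our choice of constants gives
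$$c_0\lambda t\ge\frac{c_0C_2\log2}4\,\log p\ge8\log p,\qquad c_0\lambda t\ge\frac{c_0\log R}R\cdot\frac{s\log q}{\log B}\ge12s\log k.\tag{4.9}$$

*Under the null.* Each sum in step 3 is the score of a graph with $Lt$ edges. That graph is specified by its anchors, its message and the vertices $v_\ell$. There are at most $p^{r+L}q^{ks}\le p^{3L}$ such graphs. By (4.4) and (4.9), the probability that any of them has score above $Lt/4$ is at most $2p^{3L}p^{-8L}=o(1)$.

*Under the alternative.* Fix the planted graph $H$ and its message $f$, and consider the correct choice of anchors. Let $\mathcal B$ consist of the pairs whose label agrees with one of the $L$ planted labels in at least $t/2$ positions. Using $B\ge16$ and $s\ge6$,
$$|\mathcal B|\le L\,2^tB^{t/2}\le LB^{3t/4}=Lq^{3(s+1)/4}\le Lq^{7s/8}.$$

If $(\ell,y)\notin\mathcal B$, then $|S(v;\ell,y)\cap H|<t/2$ for every non-anchor $v$. By (4.4) and (4.9), this pair is flagged with probability at most $2pe^{-c_0\lambda t}\le2k^{-6s}$. Each planted pair is missed with probability at most $2e^{-c_0\lambda t}\le2k^{-6s}$.

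By Corollary 2.5, the decoder returns $f$ with probability $1-o(1)$. The maximum in step 3 is then at least $T(H)$. By (4.4), $T(H)\ge3Lt/4$ with probability $1-o(1)$. □

For constant $R$, only the search for the $O(\log p)$ anchors takes superpolynomial time.

## 5 Beyond weak edges and fixed nulls

The two priors do not depend on $\kappa$. The smallness of $\kappa$ was used only to apply Lemmas 4.2 and 4.3, and in part 1 of Theorem 4.6. So the overlap bounds (4.6) and (4.8) need only
$$k\ge\log p,\qquad R\ge2,\qquad k^{CR}\le p.\tag{5.1}$$
Under (5.1), both algorithms work in any model whose scores satisfy (4.4).

### 5.1 Strong edges

For polynomials of bounded total degree, the edge strength may be constant.

**Theorem 5.1.** *Let $\Theta=\mathrm{Id}_p$ and $0<\kappa\le1/4$. Assume (5.1), and take the matching prior with $\varepsilon=1/2$.*

1. *If $m\le\log p/(2\kappa^2)$, the centered LDLR of total degree $k$ has norm $o(1)$.*
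2. *If $m\ge\log p/(R\kappa^2)$, then "Flag and decode" detects and recovers the matching with probability $1-o(1)$.*

*Proof.* Given $H$, the blocks are independent, and the law of a block depends only on its symbol. A monomial of degree at most $k$ meets at most $k$ blocks. Its expectation is therefore the same under $\mathcal S$ and $\mathcal S^*$, so it suffices to bound the $\chi^2$-divergence for $\mathcal S^*$.

By (4.2), the inner product for two single edges is $1$ if they are disjoint. Otherwise it is at most $(1-\kappa^2)/\sqrt{1-4\kappa^2}\le e^{3\kappa^2/2}$. Two random pairs in a block meet with probability at most $2/n$. Since $n\ge p^{7/8}$ and $L\le p^{1/200}$,
$$1+\chi^2\le\big(1+2p^{3/4}/n\big)^L=1+o(1).$$

For part 2, the covariance has norm at most $4/3$. Its off-diagonal entries are $\kappa/(1-\kappa^2)$ on $H$ and zero elsewhere, so (4.3) holds. The algorithm scores only matchings, which have $\|A_F\|=1$. Hence (4.4) applies. □

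With $\kappa=1/4$ and polylogarithmic $k$, the LDLR predicts that $\Omega(\log p)$ samples are needed, while $O(\log\log p)$ suffice.

### 5.2 Random null precision matrices

Section 5.3 of [Rus21] suggests making the null itself random. In that setting we obtain permutation invariance and polynomial time together.

**Corollary 5.2.** *Assume (1.1) with $R\ge2$. Let $\Theta=\mathrm{Id}_p-\frac1{20}A$, where $A$ is the adjacency matrix of the path on $[p]$, and take the matching prior with $\varepsilon=1/2$. Under both hypotheses, relabel the coordinates of all samples by one hidden uniform permutation $\pi$.*

1. *If $m\le\log p/\kappa^2$, every function $\psi$ of samplewise degree at most $k$ satisfies $|\mathbb E_{\rm alt}\psi-\mathbb E_{\rm null}\psi|\le o(1)\sqrt{\operatorname{Var}_{\rm null}\psi}$, uniformly in $\psi$.*
2. *If $m\ge\log p/(R\kappa^2)$, a test succeeds in time $m\,p^{O(1)}$.*

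*Proof.* Theorem 4.4 applies with $\gamma=10/9$, and $(3/2)/\gamma^2>1$. This gives part 1 conditionally on $\pi$. Now average over $\pi$, using $\mathbb E_\pi\sqrt{\operatorname{Var}_{\rm null}(\psi\mid\pi)}\le\sqrt{\operatorname{Var}_{\rm null}\psi}$.

For part 2, the Neumann series gives $\|\Sigma-\mathrm{Id}_p-\frac1{20}A\|\le1/90$. Planting a matching changes the covariance by $O(\kappa)$ in norm. Also $m/\log p\to\infty$ by (1.1). Thresholding the off-diagonal empirical covariances at $1/40$ therefore recovers the path with probability $1-o(1)$.

Run "Flag and decode" for both orientations of the path, and reject if either run outputs a matching. The null is invariant under reversing the path, so Theorem 4.4 bounds both errors. □

### 5.3 The additive Gaussian noise model

In this model we observe $Y=\sqrt\lambda\,\mathbf 1_H+G\in\mathbb R^{\binom p2}$, where $G$ is standard Gaussian and $H=\emptyset$ under the null. The LDLR of total degree $k$ has squared norm $\mathbb E\exp_k(\lambda|H\cap H'|)$ [KWB19, Theorem 2.6].

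**Theorem 5.3.** *Assume (5.1), and take the two priors of section 4 with $\Theta=\mathrm{Id}_p$.*

1. *For the matching prior, the LDLR of degree $k$ has norm $1+o(1)$ when $\lambda\le(2-\varepsilon)\log p$. A polynomial time algorithm detects and recovers $H$ when $\lambda\ge(\log p)/R$.*
2. *For the permutation-invariant prior, the LDLR of degree $k$ has norm $1+o(1)$ when $\lambda\le\log R$. A test succeeds in time $p^{O(R^3\log p)}$ when $\lambda\ge(\log R)/R$.*

*Proof.* The norm bounds are (4.6) and (4.8) with $\beta=\lambda$. In the second case we also use the triangle inequality over permutations. The score $T(F)=\lambda^{-1/2}\sum_{e\in F}Y_e$ is Gaussian with mean $|F\cap H|$ and variance $|F|/\lambda$. It satisfies (4.4) because $c_0\le1/32$. □

Ornstein–Uhlenbeck noise with correlation $\rho$ simply replaces $\lambda$ by $\rho^2\lambda$. Take $\lambda$ at the top of the low degree range and let $R\to\infty$. Both examples then remain detectable after noise of any fixed, known correlation $\rho>0$.

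### 5.4 Limitations and future work

- For the identity null, we obtain either polynomial time or permutation invariance. We do not obtain both at once.
- Our factor $R$ is at most of order $\log p/\log\log p$. We do not know whether the LDLR can be wrong by a factor $p^{\Omega(1)}$ in these models.
- We prove no statistical query lower bound for these priors.
- The priors are designed for this purpose. They do not decide whether general GGMs can be learned efficiently [Rus21, Question 1.5].

## 6 Conclusion

For one uniformly planted edge, the factor $\log p$ in $\log p/\kappa^2$ is a real barrier, because the LDLR is bounded at every degree. Around every sparse well-conditioned null, and for polynomially small $\kappa$, we have constructed an alternative with the same order of LDLR bound through any prescribed polylogarithmic degree. For that alternative, a polynomial time algorithm replaces $\log p$ by $\log\log p$.

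A low degree prediction for GGMs that is accurate to logarithmic factors therefore needs an assumption on the prior. For quasi-polynomial time, permutation invariance is not a sufficient assumption.
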